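\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Sharp Rate of Exchangeability of the\\ Bayesian Bootstrap for Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how close to exchangeable the Bayesian bootstrap for mixture models is. Cui and Walker proved that its samples are asymptotically exchangeable, which is a statement about weak convergence of blocks of fixed length. We show that, at time $m$ and with $r\le m$ atoms, the total variation distance from the next $\ell$ samples to the exchangeable laws has worst-case order exactly
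$$\min\{1,\ \Lambda\ell/m+(\ell/m)^2\min(r^{2/3},\ell)\}$$
for $r,\ell\ge3$. Here $\Lambda$ measures the size of the location updates. The upper bound is achieved by a Dirichlet mixture, has an absolute constant, and needs no identifiability and no lower bound on the weights. The lower bound holds for the normal kernel. The critical block length is therefore $m/r^{1/3}$, which is never less than $m^{2/3}$. Beyond it the distance can tend to one, even when the algorithm starts from a nonparametric maximum likelihood estimator.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic exchangeability; Brascamp--Lieb inequality; Dirichlet mixture; Newton algorithm; Total variation.

\section{Introduction}

The Bayesian bootstrap (BB) of \cite{Rubin} can be run as a P\'olya urn, and the samples it produces are exchangeable. Cui and Walker \cite{CW} extended it to mixtures. Their Bayesian bootstrap for mixture models (BBM) starts from a discrete estimate of the mixing distribution, draws from the fitted mixture, moves the weights and atoms by a stochastic gradient step, and repeats. Exchangeability is lost in this extension. Their Theorem 3 recovers it in the limit: as $m\to\infty$, the sequence $(y_{m+1},y_{m+2},\ldots)$ converges in distribution to an exchangeable one.

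That theorem gives no rate and concerns only blocks of fixed length. It also keeps the sample size $n$ fixed. So it says nothing about the first steps after time $n$, where the updates are largest and the number of atoms $r$ may be as large as $n$.

Our aim is to replace it by a finite sample bound which is sharp in all of its parameters. Theorem~\ref{thm:upper} shows that, given the past, $(y_{m+1},\ldots,y_{m+\ell})$ is within $C\psi$ of a Dirichlet mixture in total variation, where $C$ is an absolute constant and
\begin{equation}\label{psi}
\psi=\min\left\{1,\ \Lambda\frac{\ell}{m}+\frac{\ell^2}{m^2}\min(r^{2/3},\ell)\right\}.
\end{equation}
The number $\Lambda$ is zero when only the weights are updated. It is $1/2$ for a normal kernel with the adaptive step size of \cite{CW}. Theorem~\ref{thm:lower} shows that, in the worst case, no exchangeable law does better than a constant multiple of $\psi$. Theorem~\ref{thm:threshold} shows that the resulting block length $m/r^{1/3}$ cannot be improved by any choice of location step sizes with $\Lambda$ bounded.

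\subsection{Asymptotic exchangeability of predictive schemes}

The usual route to asymptotic exchangeability, and the one taken in \cite{CW}, is to prove almost sure weak convergence of the predictive distributions and apply Lemma 8.2 of \cite{Aldous}. This covers conditionally identically distributed (c.i.d.) sequences \cite{BPR}, on which the martingale posteriors of \cite{FHW} are based. It has since been extended to almost c.i.d.\ sequences in \cite{BC1,BC2}, where the second paper also proves stable convergence and central limit theorems. Gaussian limits for parametric gradient schemes are in \cite{FY}. In \cite{DLPR} it is pointed out that an asymptotically exchangeable sequence can behave quite differently from its limit, and stronger notions are discussed.

With fixed atoms the BBM is the recursion of \cite{SM,NQZ}, known as the Newton algorithm. Fortini and Petrone \cite{FP} showed that it generates a c.i.d.\ sequence. They also described its step as the replacement of a mixture of Dirichlet processes by a single one, an idea which goes back to \cite{SM} and which suggests our approximating law. Favaro and Fortini \cite{FF} give rates at which the Newton and Dirichlet mixture estimates merge for independent Poisson mixture data. That question differs from ours, which concerns the joint law generated by the algorithm. We know of no earlier published rate of exchangeability for growing blocks of the BBM.

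\subsection{Nonparametric mixture model}

Let $k(y\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be densities with respect to a $\sigma$-finite measure, written $dy$. The data $y_{1:n}$ are modeled by $\int k(y\mid\theta)\,dG(\theta)$, and the BBM normally starts from the nonparametric maximum likelihood estimator (NPMLE) of $G$. We will need the following case of a result of Lindsay \cite{Lindsay}.

\begin{theorem}[Support of the NPMLE]\label{thm:npmle}
For the kernel $\mathrm N(\theta,1)$, $\theta\in\mathbb R$, the likelihood has a maximizer $\widehat G$ whose number of atoms is at most the number of distinct data points.
\end{theorem}

The paper is arranged as follows. Section~\ref{sec:bbm} sets out the algorithm and the Dirichlet mixture with which it is compared. Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:ill} gives normal mixtures which show that they are sharp, and Section~\ref{sec:disc} contains a discussion.

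\section{The BBM and its Dirichlet approximation}\label{sec:bbm}

At time $i\ge n$ the state is $G_i=\sum_{j=1}^r w_{j,i}\delta_{\theta_{j,i}}$, with positive weights. The BBM draws $y_{i+1}$ from $p_i(y)=\sum_j w_{j,i}k(y\mid\theta_{j,i})$ and sets
\begin{align}
w_{j,i+1}&=\frac{i\,w_{j,i}+\pi_{j,i}}{i+1},\qquad
\pi_{j,i}=\frac{w_{j,i}\,k(y_{i+1}\mid\theta_{j,i})}{p_i(y_{i+1})},\label{wup}\\
\theta_{j,i+1}&=\theta_{j,i}+\frac{g_{j,i}}{i+1}\,
\frac{w_{j,i}\nabla_\theta k(y_{i+1}\mid\theta_{j,i})}{p_i(y_{i+1})}.\label{tup}
\end{align}
These are equations (10) and (11) of \cite{CW}, with time indexed so that the step size is $1/(i+1)$. We call $g_{j,i}$ the gain, and allow it to be any function of $y_{1:i}$.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $K(p,q)=\int p\log(p/q)$. The last two are also used for nonnegative vectors, with sums in place of integrals. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $|\cdot|_1$. The letters $C,c$ denote positive absolute constants which may change between lines.

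Fix $m\ge n$ and condition on $y_{1:m}$. Let $\mathcal L_{m,\ell}$ be the conditional law of $y_{m+1:m+\ell}$, and put $t=\ell/m$. When the atoms move we assume:
\begin{itemize}
\item[(C.1)] The iterates stay in $\Theta$. For each $\theta$, the gradient $\nabla_\theta k(y\mid\theta)$ exists, vanishes where $k$ does, and has integral zero. Also $I(\theta)=\int|\nabla_\theta k|^2/k\,dy<\infty$.
\item[(C.2)] $g_{j,i}^2\,w_{j,i}\,I(\theta_{j,i})\le B^2$ for all $j$ and $i$.
\item[(C.3)] $h\big(k(\cdot\mid\theta),k(\cdot\mid\theta_{j,m})\big)\le L|\theta-\theta_{j,m}|$ for all $j$ and all $\theta\in\Theta$.
\end{itemize}
We set $\Lambda=BL$. If all gains are zero, we set $\Lambda=0$ and make no assumption on the kernel.

Both gains proposed in \cite{CW} satisfy (C.2). The first is $g=1$ with $I$ bounded, for which $B^2=\sup I$. The second is the adaptive gain $g_{j,i}=\{I(\theta_{j,i})I(\theta_{j,n})w_{j,i}\}^{-1/2}$, for which $B^2=\max_j1/I(\theta_{j,n})$. Since $h\le\sqrt2$, condition (C.3) holds for some $L$ whenever $\theta\mapsto k(\cdot\mid\theta)$ is locally Lipschitz in $h$. For $\mathrm N(\theta,\sigma^2)$ we can take $L=1/(2\sigma)$, so the adaptive gain has $\Lambda=1/2$ for every $\sigma$.

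Now fix densities $k_1,\ldots,k_r$. For a positive vector $a$, whose mass is $|a|_1$, define
$$k_a=\sum_j a_jk_j,\qquad p_a=\frac{k_a}{|a|_1},\qquad \pi_j(y;a)=\frac{a_jk_j(y)}{k_a(y)},$$
with $\pi(y;a)=a/|a|_1$ if $k_a(y)=0$. The \emph{Newton recursion} draws $y\sim p_a$ and replaces $a$ by $a+\pi(y;a)$. Let $P_a^\ell$ be the law of its first $\ell$ draws. Let
$$Q_a^\ell=E\big[p_W^{\otimes\ell}\big],\qquad W\sim\mathrm{Dirichlet}(a),$$
which is the law of the first $\ell$ terms of an infinite exchangeable sequence.

If $k_j=k(\cdot\mid\theta_{j,m})$ and $\alpha_j=m\,w_{j,m}$, then $P_\alpha^\ell$ is the law of the BBM with its atoms frozen at time $m$. For this choice we write $\mathcal Q_{m,\ell}=Q_\alpha^\ell$. It is the Dirichlet process mixture with base measure $mG_m$.

\section{Convergence and the rate of exchangeability}\label{sec:conv}

We first compare the Newton recursion with the Dirichlet mixture, and then allow the atoms to move. We use the following inequality from \cite{BL}; see \cite{BobL} for the form on a convex set.

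\begin{theorem}[Brascamp--Lieb Inequality]\label{thm:BL}
Let $X$ have density proportional to $e^{-V}$ on an open convex set, where $V$ is $C^2$ with positive definite Hessian. For every bounded smooth $f$,
$$\Var f(X)\le E\big[\nabla f(X)^\top(\nabla^2V(X))^{-1}\nabla f(X)\big].$$
\end{theorem}

We also need three standard ways of passing from predictive densities to joint laws. The third is a discrete time Hellinger process bound, as in \cite{KLS}.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of $\ell$ variables with one-step predictive densities $p_i,q_i$, $0\le i<\ell$. Then $\|P-Q\|$ is bounded by each of
$$\text{\rm(a) }\sum_iE_P\|p_i-q_i\|,\qquad
\text{\rm(b) }\Big\{\sum_iE_PK(p_i,q_i)\Big\}^{1/2},\qquad
\text{\rm(c) }6\Big\{\sum_iE_Ph^2(p_i,q_i)\Big\}^{1/2}.$$
\end{lemma}

\begin{proof}
Stepwise maximal coupling gives (a). The chain rule and Pinsker's inequality give (b).

For (c), call the sum $\epsilon$ and assume $\epsilon\le1$. Under $P$, let $X_i=\sqrt{q_i/p_i}(y_{i+1})-1$ and $Z_i=\prod_{l<i}(1+X_l)$. Given the past, $X_i$ has mean $-h^2(p_i,q_i)/2$ and second moment at most $h^2(p_i,q_i)$. Let $\tau$ be the first $i$ with $Z_i>2$. Splitting $Z_{\ell\wedge\tau}-1=\sum_{i<\ell\wedge\tau}Z_iX_i$ into a martingale and a drift gives $E|Z_{\ell\wedge\tau}-1|\le2\sqrt\epsilon+\epsilon$. Finally,
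$$\|P-Q\|=E(1-Z_\ell^2)_+\le2E(1-Z_\ell)_+\le2E|Z_{\ell\wedge\tau}-1|.\qedhere$$
\end{proof}

\subsection{Fixed atoms}

In this subsection the densities $k_j$ are arbitrary and the observations are numbered from $1$. The next lemma shows that a posterior mean follows the Newton recursion up to a centered error, whose size is governed by the posterior covariance.

\begin{lemma}\label{lem:filter}
Let $a,b$ be positive vectors of mass $M$. Then
\begin{equation}\label{l1}
\int p_b(y)\,|\pi(y;b)-\pi(y;a)|_1\,dy\le 2|b-a|_1/M.
\end{equation}
Let $A$ be a random positive vector of mass $M$, with mean $b$ and covariance matrix $S$, and let $y\mid A\sim p_A$. Then $y\sim p_b$ and
$$E[A+\pi(y;A)\mid y]=b+\pi(y;b)+\xi,$$
where $E\xi=0$, $\sum_j\xi_j=0$, and
\begin{equation}\label{xi}
E|\xi|_1\le\frac{E|A-b|_1^2}{M},\qquad E\xi_j^2\le\frac1M\sum_l\frac{S_{jl}^2}{b_l}.
\end{equation}
\end{lemma}

\begin{proof}
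We have $k_b\{\pi_j(y;b)-\pi_j(y;a)\}=(b_j-a_j)k_j+\pi_j(y;a)(k_a-k_b)$. Taking absolute values, summing and integrating gives (\ref{l1}).

Conditioning on $y$ multiplies the law of $A$ by $k_A(y)/k_b(y)$. Hence $E[\pi(y;A)\mid y]=\pi(y;b)$ and $E[A\mid y]=b+\xi$, with
$$\xi_j=\sum_l\frac{S_{jl}k_l(y)}{k_b(y)}=\sum_l\pi_l(y;b)\frac{S_{jl}}{b_l}.$$
The rows and columns of $S$ sum to zero, because the mass of $A$ is constant. As $E\pi_l(y;b)=b_l/M$, we get $E\xi=0$ and $\sum_j\xi_j=0$. We also get $E|\xi|_1\le\sum_{j,l}|S_{jl}|/M\le E|A-b|_1^2/M$. The last bound is Jensen's inequality with weights $\pi_l(y;b)$.
\end{proof}

Atoms of small and of large weight need different arguments. For the small ones we use the fact that a centered perturbation of the starting point has only a second order effect.

\begin{lemma}\label{lem:random}
Let $a$ have mass $M\ge\ell$. Let $U$ be a random vector with $EU=0$ and $|U|_1\le2$, such that $a+U$ is positive and has mass $M$. Then
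$$\big\|E\,P^\ell_{a+U}-P^\ell_a\big\|\le C(\ell/M)^2\,E|U|_1.$$
\end{lemma}

\begin{proof}
Draw $U$, and then draw $y_{1:\ell}$ from $P^\ell_{a+U}$. Let $A_i$ and $a_i$ be the recursions started at $a+U$ and at $a$, both updated with these observations. Put $u_i=|A_i-a_i|_1$.

Then $u_{i+1}\le u_i+\delta_i$, where $\delta_i=|\pi(y_{i+1};A_i)-\pi(y_{i+1};a_i)|_1\le2$. By (\ref{l1}), $E[\delta_i\mid U,y_{1:i}]\le2u_i/M$. Using $\delta_i^2\le2\delta_i$,
$$E(u_{i+1}^2+u_{i+1})\le E\{u_i^2+u_i+(2u_i+3)\delta_i\}\le(1+6/M)\,E(u_i^2+u_i).$$
So $Eu_i^2\le3e^6E|U|_1$ for $i\le\ell$.

Let $b_i=E[A_i\mid y_{1:i}]$. Since $a_i$ is a function of $y_{1:i}$, we have $E|A_i-b_i|_1^2\le4Eu_i^2$. Lemma~\ref{lem:filter}, applied given $y_{1:i}$, now gives
$$E|b_{i+1}-a_{i+1}|_1\le(1+2/M)\,E|b_i-a_i|_1+CE|U|_1/M.$$
As $b_0=a_0$, it follows that $E|b_i-a_i|_1\le C(\ell/M)E|U|_1$. The two laws have predictive densities $p_{b_i}$ and $p_{a_i}$, which are at distance at most $|b_i-a_i|_1/M$. Lemma~\ref{lem:chain}(a) completes the proof.
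\end{proof}

For the large weights we use log-concavity of the posterior. This controls its covariance however much the kernels overlap.

\begin{lemma}\label{lem:heavy}
Let $\alpha$ have mass $m\ge\ell$, and let $H\subset\{j:\alpha_j\ge2\}$. Suppose that $k_jk_l\equiv0$ whenever $j\notin H$ and $l\ne j$. Then
$$\|Q_\alpha^\ell-P_\alpha^\ell\|^2\le C\sum_{j\in H}\Big(t^4+\frac{t^3}{\alpha_j}\Big).$$
\end{lemma}

\begin{proof}
We work under $Q_\alpha^\ell$. Thus labels $c_1,c_2,\ldots$ come from a P\'olya urn with initial composition $\alpha$, and $y_l\sim k_{c_l}$ independently given the labels. Let $N_i$ be the vector of label counts after $i$ draws, and put
$$b_i=\alpha+E[N_i\mid y_{1:i}],\qquad S_i=\Cov(N_i\mid y_{1:i}),\qquad F=\sum_{j\in H}(t^2+t/\alpha_j).$$
The predictive density is $p_{b_i}$. Given $N_i$ and $y_{1:i+1}$, the label $c_{i+1}$ has law $\pi(y_{i+1};\alpha+N_i)$. So Lemma~\ref{lem:filter}, with $A=\alpha+N_i$, gives
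\begin{equation}\label{bayes}
b_{i+1}=b_i+\pi(y_{i+1};b_i)+\xi_{i+1}.
\end{equation}

\emph{Step 1: the posterior covariance.} The observations determine all labels outside $H$, and so also the set $\mathcal I=\{l\le i:c_l\in H\}$. Hence $S_i$ vanishes outside $H\times H$. In this step all vectors and matrices are indexed by $H$, and $D=\diag(\alpha_j)$. We claim that, in Frobenius norm,
\begin{equation}\label{cov}
E\|D^{-1/2}S_iD^{-1/2}\|_{\mathrm F}^2\le CF.
\end{equation}

Given $y_{1:i}$, the labels $(c_l)_{l\in\mathcal I}$ have probability proportional to $\prod_{j\in H}\Gamma(\alpha_j+N_{j,i})\prod_{l\in\mathcal I}k_{c_l}(y_l)$. Given the labels and observations, draw independent variables $X_j\sim\mathrm{Ga}(\alpha_j+N_{j,i},1)$. The joint posterior of $X$ and the labels is proportional to
$$\prod_{j\in H}x_j^{\alpha_j-1}e^{-x_j}\prod_{l\in\mathcal I}x_{c_l}k_{c_l}(y_l).$$
Summing over the labels, the posterior density of $X$ is proportional to $e^{-V}$, where
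$$V(x)=\sum_{j\in H}\{x_j-(\alpha_j-1)\log x_j\}-\sum_{l\in\mathcal I}\log k_x(y_l).$$
Since $k_x$ is linear in $x$ and $\alpha_j\ge2$, we have $\nabla^2V\succeq\diag(\alpha_j/(2x_j^2))$.

Given $X=x$ and $y_{1:i}$, the labels are independent with laws $\pi^{(l)}=\pi(y_l;x)$. So the conditional mean and covariance of $N_i$ are
$$\nu(x)=\sum_{l\in\mathcal I}\pi^{(l)},\qquad
\Sigma(x)=\sum_{l\in\mathcal I}\big\{\diag(\pi^{(l)})-\pi^{(l)}\pi^{(l)\top}\big\}\preceq\diag(\nu(x)).$$
Differentiation shows that $x_j\,\partial(v^\top\nu)/\partial x_j=(\Sigma v)_j$ for every vector $v$. Theorem~\ref{thm:BL} therefore gives
$$\Var(v^\top\nu(X)\mid y_{1:i})\le2E[v^\top\Sigma D^{-1}\Sigma v\mid y_{1:i}].$$
With $T=D^{-1/2}\Sigma(X)D^{-1/2}$, the law of total covariance yields
$$0\preceq D^{-1/2}S_iD^{-1/2}\preceq E[T+2T^2\mid y_{1:i}].$$
The Frobenius norm is convex, and is monotone on positive semidefinite matrices. So the left side of (\ref{cov}) is at most $2E\tr T^2+8E\tr T^4$.

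Since $T\preceq\diag(\nu_j/\alpha_j)$, monotonicity of eigenvalues and Jensen's inequality give
$$E\tr T^p\le\sum_{j\in H}E(\nu_j/\alpha_j)^p\le\sum_{j\in H}E(N_{j,i}/\alpha_j)^p,\qquad p=2,4.$$
The $q$th factorial moment of $N_{j,i}$ is $\prod_{u=0}^{q-1}(i-u)(\alpha_j+u)/(m+u)\le q!\,(t\alpha_j)^q$. Hence $EN_{j,i}^p\le C\{t\alpha_j+(t\alpha_j)^p\}$. As $t\le1\le\alpha_j$, this proves (\ref{cov}). Combining it with (\ref{xi}) and $b_{l,i}\ge\alpha_l$, we obtain
\begin{equation}\label{noise}
E\sum_j\xi_{j,i+1}^2/\alpha_j\le CF/m.
\end{equation}

\emph{Step 2: accumulation of the errors.} Let $a_i$ be the Newton recursion started at $\alpha$ and updated with the same observations. As in the consistency theory of this recursion \cite{MT}, we follow a Kullback--Leibler divergence, here $K(b_i,a_i)$.

Condition on $y_{1:i}$ and drop the time indices. Put $M=m+i$, $a'=a+\pi(y;a)$ and $b'=b+\pi(y;b)$. From $\log(1+x)\le x$ and $\sum_j\xi_j=0$,
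\begin{equation}\label{split}
K(b'+\xi,a')\le K(b',a')+\sum_j\xi_j\log\frac{b_j'}{a_j'}+\sum_j\frac{\xi_j^2}{\alpha_j}.
\end{equation}
The log-sum inequality gives $K(b',a')\le K(b,a)+K(\pi(y;b),\pi(y;a))$. The chain rule for the joint densities $b_jk_j(y)/M$ and $a_jk_j(y)/M$ gives
\begin{equation}\label{klchain}
E\,K(\pi(y;b),\pi(y;a))=K(b,a)/M-K(p_b,p_a).
\end{equation}

For the middle term of (\ref{split}), write $\log(b_j'/a_j')=\log(b_j/a_j)+\rho_j$, where
$$\rho_j=\log(1+k_j/k_b)-\log(1+k_j/k_a).$$
The terms $\xi_j\log(b_j/a_j)$ have mean zero. Since $x\mapsto\log(1+x^2)$ is $1$-Lipschitz, $\rho_j^2\le k_j(k_b^{-1/2}-k_a^{-1/2})^2$. Therefore
$$E\sum_ja_j\rho_j^2\le\int p_b\big(\sqrt{p_a/p_b}-1\big)^2=h^2(p_b,p_a)\le K(p_b,p_a).$$
Also $\xi_j\rho_j\le\xi_j^2/(2\alpha_j)+a_j\rho_j^2/2$, because $a_j\ge\alpha_j$. So the contribution of the $\rho_j^2$ is absorbed by the negative term in (\ref{klchain}). Taking full expectations and using (\ref{bayes}) and (\ref{noise}),
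$$E\,K(b_{i+1},a_{i+1})\le(1+1/m)\,E\,K(b_i,a_i)+CF/m.$$
As $b_0=a_0$, we get $E\,K(b_i,a_i)\le CtF$. By (\ref{klchain}), $K(p_{b_i},p_{a_i})\le K(b_i,a_i)/m$. Summing over $i<\ell$ and applying Lemma~\ref{lem:chain}(b) gives the bound $Ct^2F$.
\end{proof}

The two estimates can be combined by revealing the labels of the small atoms one step at a time, in the manner of Lindeberg's replacement method.

\begin{lemma}\label{lem:fixed}
Let $k_1,\ldots,k_r$ be any densities, and let $\alpha$ have mass $m\ge\ell$. For every $H\subset\{j:\alpha_j\ge2\}$,
\begin{equation}\label{weights}
\|P_\alpha^\ell-Q_\alpha^\ell\|\le Ct^3\sum_{j\notin H}\alpha_j+C\Big\{\sum_{j\in H}\Big(t^4+\frac{t^3}{\alpha_j}\Big)\Big\}^{1/2}.
\end{equation}
In particular, $\|P_\alpha^\ell-Q_\alpha^\ell\|\le Ct^2\min(r^{2/3},\ell)$.
\end{lemma}

\begin{proof}
Attach a mark to each draw from $k_j$, equal to $j$ if $j\notin H$ and to $0$ if $j\in H$. The marked densities satisfy the assumption of Lemma~\ref{lem:heavy}. Let $R_i$ be the law of $y_{1:\ell}$ when the first $i$ steps use the original recursion and the remaining steps use the marked one, the marks being discarded at the end. Then $R_\ell=P_\alpha^\ell$. Discarding the marks in the marked Dirichlet mixture gives $Q_\alpha^\ell$. So Lemma~\ref{lem:heavy} bounds $\|R_0-Q_\alpha^\ell\|$ by the second term of (\ref{weights}).

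The laws $R_i$ and $R_{i+1}$ agree on $y_{1:i+1}$. Condition on these observations. Let $a_i$ be the state after $i$ steps, $\pi=\pi(y_{i+1};a_i)$ and $q=\sum_{j\notin H}\pi_j$. Under $R_{i+1}$ the marked recursion continues from $a_i+\pi$. Under $R_i$ it continues from $a_i+\tilde\pi$, where $\tilde\pi$ depends on the mark of $y_{i+1}$. For $j\notin H$, it is the $j$th unit vector with probability $\pi_j$. With probability $1-q$, it is $\pi$ conditioned on $H$.

Thus $U=\tilde\pi-\pi$ has conditional mean zero, and $|U|_1\le2$ has conditional mean at most $4q$. Lemma~\ref{lem:random}, for the marked densities, gives $\|R_i-R_{i+1}\|\le Ct^2Eq$. Since $a_i/(m+i)$ is a martingale, $Eq=\sum_{j\notin H}\alpha_j/m$. Summing over $i<\ell$ proves (\ref{weights}).

Taking $H$ empty gives the bound $Ct^3m=Ct^2\ell$. Next let $\lambda=1/(tr^{1/3})$. If $\lambda<2$ then $t^2r^{2/3}>1/4$, and the remaining claim is trivial. Otherwise take $H=\{j:\alpha_j\ge\lambda\}$, and note that
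$$t^3r\lambda=t^2r^{2/3},\qquad rt^4+rt^3/\lambda\le2t^4r^{4/3}.\qedhere$$
\end{proof}

\subsection{Moving atoms}

We return to the time indices of Section~\ref{sec:bbm}, with expectations conditional on $y_{1:m}$. Moving an atom changes all later updates of the weights. The next lemma controls this feedback.

\begin{lemma}\label{lem:perturb}
Let $\ell\le m$, let $k_1,\ldots,k_r$ be any densities, and let $\alpha$ have mass $m$. Suppose that $h^2(w_m,\alpha/m)\le\epsilon^2$ and
$$E\sum_jw_{j,i}\,h^2\big(k(\cdot\mid\theta_{j,i}),k_j\big)\le\epsilon^2,\qquad m\le i<m+\ell.$$
Then $\|\mathcal L_{m,\ell}-P_\alpha^\ell\|\le C\epsilon\sqrt\ell$.
\end{lemma}

\begin{proof}
Run the BBM and put $b_i=i\,w_i$. Let $a_i$ be the Newton recursion for $(k_j)$, started at $a_m=\alpha$ and updated with the BBM observations. Put $e_i=Eh^2(b_i,a_i)$.

Consider the joint densities $f(j,y)=w_{j,i}k(y\mid\theta_{j,i})$ and $f'(j,y)=a_{j,i}k_j(y)/i$. Comparing both with $w_{j,i}k_j(y)$ gives
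$$Eh^2(f,f')\le2\epsilon^2+2e_i/m.$$
Their marginals are $p_i$ and $p_{a_i}$, so $h(p_i,p_{a_i})\le h(f,f')$. Let $\pi,\pi'$ be their conditional laws of $j$ given $y$. The identity
$$\sqrt{p_i}\,(\sqrt\pi-\sqrt{\pi'})=(\sqrt f-\sqrt{f'})+\sqrt{\pi'}\,(\sqrt{p_{a_i}}-\sqrt{p_i})$$
shows that $\int p_i\,h^2(\pi,\pi')\,dy\le4h^2(f,f')$.

Now $b_{i+1}=b_i+\pi$ and $a_{i+1}=a_i+\pi'$, evaluated at $y_{i+1}$. By the Cauchy--Schwarz inequality, $h^2(b_i+\pi,a_i+\pi')\le h^2(b_i,a_i)+h^2(\pi,\pi')$. Hence $e_{i+1}\le(1+8/m)e_i+8\epsilon^2$. Since $e_m\le m\epsilon^2$, we get $e_i\le Cm\epsilon^2$, and so $Eh^2(p_i,p_{a_i})\le C\epsilon^2$. Now apply Lemma~\ref{lem:chain}(c).
\end{proof}

\begin{lemma}\label{lem:move}
Assume {\rm(C.1)--(C.3)} and $r,\ell\le m$. With $k_j=k(\cdot\mid\theta_{j,m})$ and $\alpha=m\,w_m$, we have $\|\mathcal L_{m,\ell}-P_\alpha^\ell\|\le C\Lambda t$.
\end{lemma}

\begin{proof}
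Write $E_i$ for expectation given $y_{1:i}$, and put $\eta=1/(i+1)$, $d_j=\theta_{j,i}-\theta_{j,m}$ and $\zeta_j=\theta_{j,i+1}-\theta_{j,i}$. As in \cite{CW}, the inequality $p_i\ge w_{j,i}k(\cdot\mid\theta_{j,i})$, together with (C.1) and (C.2), gives
\begin{equation}\label{step}
E_i\zeta_j=0,\qquad E_i|\zeta_j|^2\le\eta^2B^2.
\end{equation}
Since $w_{j,i+1}=(1-\eta)w_{j,i}+\eta\pi_{j,i}$, with $\pi_{j,i}\le1$ and $E_i\pi_{j,i}=w_{j,i}$,
$$E_i\big[w_{j,i+1}|d_j+\zeta_j|^2\big]\le(1-\eta)w_{j,i}(|d_j|^2+\eta^2B^2)+2\eta w_{j,i}|d_j|^2+2\eta^3B^2.$$
Sum over $j$ and use $r\eta\le1$. Then $v_i=E\sum_jw_{j,i}|\theta_{j,i}-\theta_{j,m}|^2$ satisfies
$$v_{i+1}\le(1+1/m)v_i+3B^2/m^2,\qquad v_m=0.$$
So $v_i\le9B^2\ell/m^2$ for $i\le m+\ell$. By (C.3), Lemma~\ref{lem:perturb} applies with $\epsilon=3\Lambda\sqrt\ell/m$.
\end{proof}

\subsection{Exchangeability}

\begin{definition}[Distance to Exchangeability]
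Let $\Delta_{m,\ell}=\inf_R\|\mathcal L_{m,\ell}-R\|$, where $R$ ranges over all permutation invariant laws of $\ell$ observations.
\end{definition}

We do not require $R$ to extend to an infinite sequence, which makes the lower bounds stronger. Taking marginals shows that $\Delta_{m,\ell}$ is nondecreasing in $\ell$.

\begin{theorem}[Rate of Exchangeability]\label{thm:upper}
Suppose that $r\le m$, and that either {\rm(C.1)--(C.3)} hold or all gains are zero. Then, for every $\ell\ge1$,
$$\Delta_{m,\ell}\le\|\mathcal L_{m,\ell}-\mathcal Q_{m,\ell}\|\le C\min\left\{1,\ \Lambda\frac\ell m+\frac{\ell^2}{m^2}\min(r^{2/3},\ell)\right\}.$$
In particular, if $\Lambda$ is bounded and $\ell=o(m/r^{1/3})$, the distance tends to zero uniformly over kernels, dimensions, atoms and weights.
\end{theorem}

\begin{proof}
If $\ell>m$ the minimum is $1$. If $\ell\le m$, add the bounds of Lemmas~\ref{lem:fixed} and~\ref{lem:move}. When all gains are zero, $\mathcal L_{m,\ell}=P_\alpha^\ell$ and only Lemma~\ref{lem:fixed} is needed.
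\end{proof}

The theorem applies from the first step, $m=n$. For example, take independent data from a univariate normal location mixture with a subgaussian mixing distribution. The NPMLE then has $O(\log n)$ atoms with probability tending to one \cite{PW}. So the first $o(n/(\log n)^{1/3})$ BBM samples are asymptotically indistinguishable from those of a Dirichlet mixture.

The approximating law in Theorem~\ref{thm:upper} changes with $m$. For fixed $n$, a simpler argument also upgrades the convergence to the exchangeable limit used in \cite{CW}. By (\ref{wup}) and (\ref{step}), the weights and atoms are $L^2$-bounded martingales. Write $w_{j,\infty}$ and $\theta_{j,\infty}$ for their limits, and $p_\infty$ for the corresponding mixture.

\begin{theorem}[Convergence in Total Variation]\label{thm:limit}
Fix $n$ and $G_n$, and assume {\rm(C.1)} and {\rm(C.2)}. Suppose that $\theta\mapsto k(\cdot\mid\theta)$ is locally Lipschitz in $h$, and that all $\theta_{j,\infty}\in\Theta$ almost surely, as holds when $\Theta$ is closed. Given the whole run, let $z_1,z_2,\ldots$ be independent with density $p_\infty$. Then the least constant $L_m$ in {\rm(C.3)} is almost surely bounded in $m$, and
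$$\big\|\mathcal L_{m,\ell}-\mathrm{Law}(z_{1:\ell}\mid y_{1:m})\big\|\le17\{(r+B^2L_m^2)\,\ell/m\}^{1/2}.$$
Hence $\|\mathrm{Law}(y_{m+1:m+\ell})-\mathrm{Law}(z_{1:\ell})\|\to0$ whenever $\ell=o(m)$.
\end{theorem}

\begin{proof}
The kernel has some Lipschitz constant $L'$ on the balls of some radius $2\delta$ about the points $\theta_{j,\infty}$. Once all atoms are within $\delta$ of their limits, $L_m\le\max(L',\sqrt2/\delta)$. Each $L_m$ is finite, so the sequence is bounded.

For $m\le i\le\infty$, orthogonality of martingale increments gives $E_m|\theta_{j,i}-\theta_{j,m}|^2\le B^2/m$. Using $\pi_{j,l}^2\le\pi_{j,l}$, it also gives $E_m(w_{j,i}-w_{j,m})^2\le w_{j,m}/m$. Therefore
$$E_mh^2(p_i,p_m)\le2E_m\sum_j\Big\{\frac{(w_{j,i}-w_{j,m})^2}{w_{j,m}}+w_{j,m}L_m^2|\theta_{j,i}-\theta_{j,m}|^2\Big\}\le\frac{2(r+B^2L_m^2)}m.$$
By Lemma~\ref{lem:chain}(c), each of the two laws is within $6\{2(r+B^2L_m^2)\ell/m\}^{1/2}$ of $p_m^{\otimes\ell}$. For $z$, we apply the lemma given $p_\infty$ and then use Jensen's inequality. The last assertion follows by bounded convergence.
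\end{proof}

\section{Illustrations}\label{sec:ill}

We now give three examples with the kernel $\mathrm N(\theta,1)$, which together show that Theorem~\ref{thm:upper} is sharp. Each uses a statistic which changes sign under a permutation of the observations. Within the examples we assume $3\le\ell\le m$ and $3\le r\le m$.

\subsection{Separated pairs of atoms}\label{sec:pairs}

Choose an integer $s\ge1$ and a number $\lambda\ge1$ with $s\lambda\le m$ and $t\lambda\le1$. For a large spacing $\omega$, place atoms at $b\omega\pm1$, for $b=1,\ldots,s$, each with mass $\alpha_j=\lambda/2$. Put the remaining mass $m-s\lambda$, if any, at $0$. Call the interval of length $\omega$ centered at $b\omega$ cell $b$, for $0\le b\le s$.

Let $P^*$ be the law $P_\alpha^\ell$ when each normal density is conditioned on its own cell. By Lemma~\ref{lem:perturb}, the distance from $P^*$ to the BBM with these atoms, weights $\alpha/m$ and zero gains tends to zero as $\omega\to\infty$.

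Under $P^*$, each observation adds mass one to its own cell. So the sequence of cells is a P\'olya urn. Given this sequence, different cells evolve independently, and each cell $b\ge1$ follows a Newton recursion with two atoms.

In the centered coordinate $x=y-b\omega$, the two densities are $f(x)(1\pm u)$. Here $u=\tanh x$, and $f$ is the density proportional to $e^{-x^2/2}\cosh x$ on $|x|<\omega/2$. If the relative weights are $(1\pm v)/2$, the predictive density is $f(x)(1+vu)$, and the two posterior probabilities differ by $(v+u)/(1+vu)$. Starting from $v_0=0$, we get
$$v_1=\frac{u_1}{\lambda+1},\qquad v_2=\frac1{\lambda+2}\Big(u_1+\frac{v_1+u_2}{1+v_1u_2}\Big).$$
The density of the first three observations in the cell, relative to $f^{\otimes3}$, is thus
$$(1+v_1u_2)(1+v_2u_3)=1+\frac{u_1u_2+u_1u_3+u_2u_3}{\lambda+1}-\frac{(1-u_1^2)u_2u_3}{(\lambda+1)(\lambda+2)}.$$
The last term is not symmetric. For each cell $b\ge1$ visited at least three times, define $T_b=\sgn(x_2)\{\sgn(x_1)-\sgn(x_3)\}$. Under $P^*$, given the sequence of cells, the $T_b$ are independent with mean
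\begin{equation}\label{mean}
\frac{\kappa}{(\lambda+1)(\lambda+2)},\qquad \kappa=E_f(1-u^2)\,(E_f|u|)^2.
\end{equation}
As $\omega\to\infty$, $\kappa$ tends to a positive absolute constant.

Now let $R$ be permutation invariant, and treat the complement of the cells as one further cell. Given the sequence of cells, swapping the first and third observations in cell $b$ preserves the conditional law under $R$. It changes the sign of $T_b$ and leaves the other statistics alone. So, under $R$, the $T_b$ are conditionally centered and uncorrelated.

Let $J$ be the number of cells $b\ge1$ visited at least three times. Under $P^*$, each of these $s$ cells has conditional probability at least $p=\lambda/(2m)$ at every step. We can therefore couple so that $J\ge J'$, where $J'$ is the same count for $\ell$ independent trials with cell probabilities $p$. Since $\ell p\le1/2$,
\begin{equation}\label{count}
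EJ'\ge s\binom\ell3p^3(1-p)^{\ell-3}\ge\frac{s(t\lambda)^3}{432},\qquad \Var J'\le EJ'.
\end{equation}
The variance bound holds because increasing functions of two different multinomial counts are negatively correlated.

Now take
$$s=\big\lfloor\min\{(r-1)/2,\ \ell^{3/2},\ t^{-3}\}\big\rfloor,\qquad\lambda=\frac1{t\,s^{1/3}}.$$
Then $s\ge1$, $\lambda\ge1$, $t\lambda\le1$ and $s\lambda=s^{2/3}/t\le m$. There are at most $r$ atoms. By (\ref{count}) and the second moment inequality, $P^*(J\ge1)\ge1/433$.

Let $T=T_b$ for the least $b\ge1$ visited at least three times, with $T=0$ if $J=0$. Then $|T|\le2$ and $E_RT=0$, while $E_{P^*}T\ge c\lambda^{-2}=ct^2s^{2/3}$ by (\ref{mean}). For $\omega$ large enough, the BBM with zero gains therefore has
\begin{equation}\label{low1}
\Delta_{m,\ell}\ge c\min\{1,\ t^2r^{2/3},\ t^2\ell\}.
\end{equation}

\subsection{A single moving atom}

Let $G_m=\delta_0$, $\Lambda>0$, $q=\lfloor\ell/3\rfloor$ and $\gamma=\min(\Lambda/m,1/q)$. Divide the first $3q$ samples into consecutive blocks $Y_1,Y_2,Y_3$ of length $q$. Use the gain $g_{1,i}=(i+1)\gamma$ during the second block, and zero otherwise. Conditions (C.1)--(C.3) hold with $B=2\Lambda$ and $L=1/2$.

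After the second block the atom is at $\varphi(Y_2)\sim\mathrm N(0,q\gamma^2)$, where $\varphi$ is a fixed linear function. Let $Z$ be the sum of the entries of $Y_3$, divided by $\sqrt q$. Then $Z$ equals $\sqrt q\,\varphi(Y_2)$ plus an independent standard normal variable. Put
$$T=\sgn(Z)\{\sgn\varphi(Y_2)-\sgn\varphi(Y_1)\}.$$
This has mean zero under every permutation invariant law. Under the BBM, $Y_1$ is symmetric and independent of $(Y_2,Y_3)$. The bivariate normal orthant formula then gives $ET=(2/\pi)\arctan(q\gamma)\ge q\gamma/2$. Since $q\ge\ell/5$,
\begin{equation}\label{low2}
\Delta_{m,\ell}\ge c\min(1,\Lambda t).
\end{equation}

\begin{theorem}[Sharpness of the Rate]\label{thm:lower}
Let $3\le r\le m$, $\ell\ge3$ and $\Lambda\ge0$. For the kernel $\mathrm N(\theta,1)$, there are a state $G_m$ with at most $r$ atoms, and gains satisfying {\rm(C.1)--(C.3)} with $BL\le\Lambda$, such that $\Delta_{m,\ell}\ge c\psi$, with $\psi$ as in {\rm(\ref{psi})}.
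\end{theorem}

\begin{proof}
For $\ell\le m$, use whichever of (\ref{low1}) and (\ref{low2}) is larger. For $\ell>m$, use $\Delta_{m,\ell}\ge\Delta_{m,m}$ and (\ref{low1}).
\end{proof}

\subsection{Starting from the NPMLE}

The last example is the BBM as used in \cite{CW}, started from the NPMLE. It covers both of the gains proposed there.

\begin{theorem}[Sharpness of the Block Length]\label{thm:threshold}
Let $r=r_n\le n$ and $\ell=\ell_n$ satisfy $r\to\infty$ and $\ell r^{1/3}/n\to\infty$. For the kernel $\mathrm N(\theta,1)$, there are data sets $y_{1:n}$ whose NPMLE has at most $r$ atoms, such that the BBM started from it has $\Delta_{n,\ell}\to1$ for every choice of gains with $\Lambda$ bounded.
\end{theorem}

\begin{proof}
Put $m=n$. By monotonicity we may replace $\ell$ by $\min(\ell,\lfloor nr^{-1/6}\rfloor)$. Then $t\to0$ and $rt^3\to\infty$. Take $s=\lfloor(r-1)/2\rfloor$ and $\lambda=2$ in the construction of Section~\ref{sec:pairs}. By (\ref{count}), $J_0=EJ'/2\to\infty$ and $P^*(J\ge J_0)\to1$. Consider the event
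$$\mathcal A=\Big\{J\ge J_0,\ \sum_bT_b\ge\kappa J/24\Big\}.$$
Given the sequence of cells, the sum has mean $\kappa J/12$ under $P^*$, and mean zero under any permutation invariant $R$. In both cases its variance is at most $4J$. Chebyshev's inequality gives $P^*(\mathcal A)\to1$ and $\sup_RR(\mathcal A)\to0$, uniformly over large $\omega$.

It remains to choose the data. Let $x_0>1$ solve $x_0\tanh x_0=1$. Take one observation at each of $b\omega\pm x_0$, for $b=1,\ldots,s$, and $n-2s\ge1$ observations at $0$. By Theorem~\ref{thm:npmle}, $\widehat G$ has at most $2s+1\le r$ atoms. We claim that, as $\omega\to\infty$ with $n$ fixed, its weights and centered atoms converge to those of the construction.

Restrict $\widehat G$ to each cell and center it. Along a subsequence, these measures converge vaguely to $\mu_0,\ldots,\mu_s$, of total mass at most one. Let $\phi$ be the standard normal density and $f_b=\phi*\mu_b$. Since $\phi$ vanishes at infinity, the likelihood converges to
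\begin{equation}\label{lik}
f_0(0)^{n-2s}\prod_{b=1}^sf_b(x_0)f_b(-x_0).
\end{equation}
For a given mass, $f_0(0)$ is largest only when $\mu_0$ is concentrated at $0$. For $b\ge1$,
$$\{f_b(x_0)f_b(-x_0)\}^{1/2}\le\phi(x_0)\int e^{-\theta^2/2}\cosh(x_0\theta)\,d\mu_b(\theta),$$
with equality if and only if $f_b(x_0)=f_b(-x_0)$. The integrand is even, with logarithmic derivative $x_0\tanh(x_0\theta)-\theta$. This derivative is strictly concave on $(0,\infty)$ and vanishes at $0$ and $1$. So the integrand is largest exactly at $\pm1$. Maximizing over the masses as well, the unique maximizer of (\ref{lik}) is
$$\mu_0=(1-2s/n)\delta_0,\qquad\mu_b=(\delta_{-1}+\delta_1)/n.$$
The likelihood of $\widehat G$ is at least that of this configuration, so every subsequential limit equals it. The limit has $2s+1$ atoms, and $\widehat G$ has no more. Hence the convergence holds atom by atom, as claimed.

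By Lemma~\ref{lem:perturb}, we can now choose $\omega=\omega_n$ so large that the BBM started from $\widehat G$ with zero gains is within $1/n$ of $P^*$. By Lemma~\ref{lem:move}, restoring the gains changes its law by at most $C\Lambda t\to0$. Thus $\mathcal L_{n,\ell}(\mathcal A)\to1$, which proves the theorem.
\end{proof}

\section{Summary and Discussion}\label{sec:disc}

We have replaced the asymptotic exchangeability of the BBM by a total variation bound which holds at every time and is sharp in the worst case. The BB is exactly a Dirichlet model. The BBM stays close to one for $o(m/r^{1/3})$ steps, and there are data sets for which it is far from every exchangeable model on longer blocks. The examples explain the exponent $1/3$. With fixed atoms the first two visits to a pair of overlapping components are exchangeable, but the first three are not. When the weights are of order $1/m$, the number of pairs visited three times is of order $r(\ell/m)^3$.

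The lower bounds are worst-case statements, and (\ref{weights}) can give a smaller bound for particular weights. The term $\Lambda\ell/m$ is attained by a gain which changes with time. We have not determined whether it can be reduced for the two gains of \cite{CW}, although by Theorem~\ref{thm:threshold} this would not change the critical block length. Finally, our results concern blocks of samples. They do not identify the law of $G_\infty$ with a Dirichlet posterior, and they make no claim about its frequentist coverage.

\end{document}
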